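# Completing the Momentum: The Exact Price of Data-Dependent Delays When Samples Can Be Reissued

Claude

*Autonomous unpublished manuscript*

**Abstract.** When delays depend on the data, the gradients that have not yet reached the server are a biased selection. Ordered momentum bounds the effect of these missing terms. But the server knows which terms are missing, and it could ask other workers for them. We determine what this achieves, up to absolute constants, for smooth convex and non-convex objectives and for every limit $r$ on the number of workers that may hold the same sample. With $M$ workers and no bound on gradients or delays, we show that (i) the statistical cost is multiplied by exactly $M/r$, and (ii) the synchronization cost is multiplied by a logarithm that no algorithm can avoid. We also show that (iii) when the sample losses are smooth, this logarithm is paid once instead of at every step. For convex objectives with smooth sample losses, we obtain the rate $O(\sigma D/\sqrt T+LD^2M^2/T^2)$ as soon as $T\gtrsim M\log(2M)$. This is the accelerated rate known for data-independent delays.

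## 1 Introduction

Large models are trained on many workers, and some of these workers are slow or stop responding. Asynchronous methods cope by never waiting: a worker that returns a gradient receives a new job at once. Their sharpest analyses assume that delays are independent of the samples. Late gradients can then be dropped, and after $T$ arrivals from $M$ workers the smooth convex rate is $O(\sigma D/\sqrt T+LD^2M^2/T^2)$ (Attia et al., 2024).

If expensive samples tend to arrive late, dropping them changes the objective. Dahan et al. (2026) address this with *ordered momentum*, which gives each late gradient its original weight. Their buffer differs from an *ideal momentum* by at most $M-1$ missing terms. Assuming that all stochastic gradients are bounded by $G$, they obtain

$$
O\Big(\frac{L\Delta}{T}+\frac{\sigma\sqrt{L\Delta}}{\sqrt T}+\Big(\frac{GL\Delta M}{T}\Big)^{2/3}\Big)
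\quad\text{and}\quad
O\Big(\frac{D\sigma+D^2\sigma_L}{\sqrt T}+\frac{D(G+DL)M}{T}\Big)
\tag{1}
$$

in the non-convex and convex cases. The second bound assumes smooth sample losses, and $\sigma_L\le L$ measures how fast the noise changes with the query point.

In that work the ideal momentum appears only in the proofs. We ask **what it costs to actually obtain the missing terms**. If the workers share a dataset, the server can *reissue* a pending sample to a worker that has just become free. This is not free of charge. Every redundant answer counts as an iteration, and the copy of a slow sample may be delayed just as the original was.

**Our Contributions.** Let $K$ be the number of steps needed without noise, $B$ the minibatch size that makes the noise harmless, and $N$ the statistical cost for a single worker. Section 2 gives the formulas. If at most $r$ workers may hold the same sample, we prove that the minimax number of iterations is

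$$
\boxed{\,T^\star=\Theta\Big(\frac Mr\,N+MK\log\Big(2+\min\Big\{B,\frac{\sigma_L^2}{L^2}\Big\}\Big)+M\log(2+B)\Big)\,}
\tag{2}
$$

for both convex and non-convex objectives.

- **Faster rates under weaker assumptions.** With $r=M$ and $T\gtrsim M\log(2M)$, the bound $G$ disappears from (1). In the convex case the term $D^2\sigma_L/\sqrt T$ disappears too, and $M/T$ improves to $(M/T)^2$. In the non-convex case $(M/T)^{2/3}$ improves to $M\log(2M)/T$.
- **A logarithmic price.** For general noise, data-dependent delays can cost a factor $\log M$ more than independent ones, even with unlimited reissuing. This holds for all randomized algorithms.
- **Removing the price with smooth noise.** Completing one minibatch per step pays the logarithm at every step. We instead compute most of each gradient in advance, at forecasts of the query point, and correct it on dyadic time scales.

**Related Work.** Mishchenko et al. (2022) and Koloskova et al. (2022) bound the error of asynchronous SGD in terms of the number of workers. The results of Mishchenko et al. for data-dependent delays need bounded gradients, as does (1). Jiang et al. (2026) allow data-dependent arrivals with only bounded variance. Their main non-convex bound depends on the maximum delay, and their refinements depend on the amount of outstanding feedback. Tyurin and Richtárik (2023) and Attia et al. (2024) fill each minibatch with the first fresh arrivals, which relies on independence.

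Reissuing is familiar from the backup tasks of MapReduce (Dean and Ghemawat, 2004), and gradient coding uses planned redundancy against stragglers (Tandon et al., 2017). Finishing a *prescribed* list of tasks asynchronously is the Write-All problem, whose logarithmic overhead is classical (Kanellakis and Shvartsman, 1991; Martel and Subramonian, 1994; Buss et al., 1996). Our load-balancing rule and the idea of a halving adversary come from that literature. Its lower bounds do not apply here, because an optimizer need not finish any particular sample.

Our estimators use the two-point corrections of SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018). We nest them in the spirit of Giles (2008), Zhou et al. (2020) and Asi et al. (2021). The convex outer loop is that of Lan (2012), and Hakimi et al. (2019) already used momentum to predict future iterates. Our hard functions adapt those of Woodworth and Srebro (2016), Carmon et al. (2020) and Arjevani et al. (2023). To our knowledge, the characterization (2), the use of nesting to amortize the cost of completion, and the optimization lower bound under reissuing are new.

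## 2 Settings

We minimize $f(x)=\mathbb E f(x;z)$, where $\nabla f(x)=\mathbb E\nabla f(x;z)$. All $M$ workers can access an i.i.d. sequence $z_1,z_2,\dots$ by index.

**Asynchronous Protocol.** A *job* is a triple $(i,x,x')$, and its *answer* is $(\nabla f(x;z_i),\nabla f(x';z_i))$. The server starts by giving each worker a job. In each iteration, a *scheduler* selects one pending job. The server receives its answer and gives that worker a new job.

The scheduler may use the objective, all samples and the entire past, and it may hold a job forever. The server observes only which job finished and its answer. It has *replication budget* $r\in[M]$ if at most $r$ pending jobs ever share an index. The methods of Dahan et al. (2026) have $r=1$, while $r=M$ is no restriction.

**Assumptions.** We use one of the first two assumptions together with the third.

**Assumption 2.1 (Non-convex objective).** The function $f:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient, and $f(x_0)-\inf f\le\Delta$.

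**Assumption 2.2 (Convex objective).** The domain $\mathcal K$ is compact and convex with diameter at most $D$. On it, $f$ is convex and has an $L$-Lipschitz gradient. Queries and outputs lie in $\mathcal K$. We write $x^\star$ for a minimizer and $f^\star=f(x^\star)$.

**Assumption 2.3 (Noise).** For some $\sigma>0$ and $\sigma_L\in(0,\infty]$, the noise $\zeta(x;z)=\nabla f(x;z)-\nabla f(x)$ satisfies

$$
\mathbb E\|\zeta(x;z)\|^2\le\sigma^2,\qquad \mathbb E\|\zeta(x;z)-\zeta(x';z)\|^2\le\sigma_L^2\|x-x'\|^2 .
$$

Taking $\sigma_L=\infty$ drops the second condition. If every sample loss is $L$-smooth, one may take $\sigma_L\le L$.

**Complexity.** Put $\Gamma=\sigma_L^2/L^2$, and define the following quantities.

| Objective | Target | $K$ | $B$ | $N$ |
|---|---|---|---|---|
| Non-convex | $\mathbb E\lVert\nabla f(\hat x)\rVert^2\le\epsilon^2$ | $L\Delta/\epsilon^2$ | $\sigma^2/\epsilon^2$ | $B+K\min\{B,\sqrt{B\Gamma}\}$ |
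| Convex | $\mathbb Ef(\hat x)-f^\star\le\epsilon$ | $\sqrt{LD^2/\epsilon}$ | $K\sigma^2/(L\epsilon)$ | $KB=\sigma^2D^2/\epsilon^2$ |

Also put

$$
H=K\log(2+\min\{B,\Gamma\})+\log(2+B).
$$

Let $T^\star$ be the least $T$ such that, in every dimension and on every domain, some randomized server with budget $r$ meets the target within $T$ iterations for all instances and schedulers. Then (2) reads $T^\star=\Theta(\frac MrN+MH)$.

**Notations.** All hidden constants are absolute. For $k\ge1$, $\nu(k)$ is the exponent of the largest power of two dividing $k$. We write $\hat\nabla_b(x)$ for the average of $\nabla f(x;z)$ over $b$ fresh samples, and $\hat\nabla_b(x,x')$ for the average of $\nabla f(x;z)-\nabla f(x';z)$ over $b$ fresh samples.

## 3 Reissue-Based Asynchronous Framework

**Completing a Round.** A *round-based method* works in rounds $m=0,\dots,\bar K-1$. Round $m$ is a list of $n_m\ge1$ jobs, which we call *tasks*. Each task has its own sample index, fixed in advance. Its query points may depend on the answers from earlier rounds.

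> **Algorithm 1: Completion by Reissuing**
>
> 1. Call a task of the current round *open* if no answer to it has arrived.
> 2. Give each free worker an open task with the fewest pending copies.
> 3. Keep the first answer to each task and ignore later ones.
> 4. When no task is open, start the next round.

Every chosen sample is used exactly once. The method therefore computes the same iterates as on a single machine, and the scheduler affects only the cost.

**Lemma 3.1 (Amortized cost).** Suppose $n_m\le\beta\cdot64^{\nu(m)}$ for all $m\ge1$, where $\beta\ge1$. Under any scheduler, Algorithm 1 finishes after issuing at most

$$
\sum_m n_m+M(1+\ln n_0)+M\bar K\big(1+\ln(64\beta)\big)
$$

jobs. This also bounds the number of iterations.

Large rounds are thus affordable if they are rare. The next lemma handles a limited budget.

**Lemma 3.2 (Limited replication).** Suppose a round-based method issues at most $W$ jobs on any group of at most $r$ workers. Then a server with $M$ workers and budget $r$ achieves at most twice its expected error within $4MW/r$ iterations.

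**Dyadic Recursive Momentum.** Minibatch SGD has $\beta\approx B$. To reduce $\beta$ to about $1+\Gamma$, we correct each estimate from an earlier one, with a batch size that depends on how far back that estimate lies.

> **Algorithm 2: Dyadic Recursive Momentum**
>
> Set $\bar K=\lceil12K\rceil$, $\bar B=\lceil2B\rceil$, $\eta=1/(3L)$, $J=\min\{j\ge0:16^j\Gamma\ge B\}$ and $b_j=\lceil8^j\Gamma\rceil$.
>
> For $k=0,\dots,\bar K-1$, using one round per step:
>
> 1. If $4^J$ divides $k$, set $g_k=\hat\nabla_{\bar B}(x_k)$.
> 2. Otherwise set $j=\min\{\nu(k),J\}$ and $g_k=g_{k-2^j}+\hat\nabla_{b_j}(x_k,x_{k-2^j})$.
> 3. Set $x_{k+1}=x_k-\eta g_k$.
>
> Output a uniformly random one of $x_0,\dots,x_{\bar K-1}$.

**Theorem 3.3 (Non-convex Smooth Objectives with Reissuing).** Under Assumptions 2.1 and 2.3, with $K\ge1$, Algorithm 2 meets the target within $O(N+MH)$ iterations. For every budget $r$, $T^\star=O(\frac MrN+MH)$.

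**Remark 3.4 (Reissuing versus waiting).** A copy does not make an expensive sample cheaper. Its advantage over waiting is that the server never has to distinguish a slow sample from a stalled worker. If worker $i$ takes at most $\tau_i\in(0,\infty]$ time per job, then $T$ iterations take at most $(T+M)/\sum_i\tau_i^{-1}$ time. With $r=M$, the step sizes and batch sizes depend on neither the $\tau_i$ nor $M$.

## 4 Acceleration via Forecast Momentum

Algorithm 2 reuses each error over many steps, and acceleration is sensitive to such persistent errors. We therefore give every step its own samples, but evaluate most of them early, in rounds shared by many steps.

### 4.1 First Ingredient: Forecasting the Query Point

Let $w_0,w_1,\ldots\in\mathcal K$ be the projected-gradient iterates, and let $A_k=k(k+1)/2$. For $k\ge1$ and $0\le m\le k$, define

$$
x_{k|m}=\frac1{A_k}\sum_{i=1}^k i\,w_{\min\{i,m\}}\in\mathcal K .
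$$

This is the weighted average at step $k$, forecast at time $m$ by freezing $w$. The accelerated method queries $y_k=x_{k|k-1}$ and outputs $x_k=x_{k|k}$.

### 4.2 Second Ingredient: Dyadic Corrections

Let $m_j(k)=2^j\lfloor(k-1)/2^j\rfloor$ and $y_k^j=x_{k|m_j(k)}$, so that $y_k^0=y_k$. We estimate $\nabla f(y_k)$ by

$$
g_k=\hat\nabla_{b_J}(y_k^J)+\sum_{j=0}^{J-1}\hat\nabla_{b_j}\big(y_k^j,\,y_k^{j+1}\big).
\tag{3}
$$

Call the summand with batch size $b_j$ the *term* $(k,j)$. It can be requested as soon as $w_{m_j(k)}$ is known.

### 4.3 Combining Forecasts and Corrections

> **Algorithm 3: Forecast Momentum**
>
> Choose $w_0\in\mathcal K$. Set $\bar K=\lceil4K\rceil$, $\bar B=\lceil4B\rceil$, $\eta=1/(5L)$, $b_j=\min\{\bar B,32^{j+1}\lceil\Gamma\rceil\}$ and $J=\min\{j\ge0:b_j=\bar B\}$.
>
> For $m=0,\dots,\bar K-1$:
>
> 1. In one round, compute and store all terms $(k,j)$ with $k\le\bar K$, $j\le J$ and $m_j(k)=m$.
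> 2. Assemble $g_{m+1}$ by (3).
> 3. Set $w_{m+1}=\Pi_{\mathcal K}\big(w_m-\eta(m+1)g_{m+1}\big)$, where $\Pi_{\mathcal K}$ is the Euclidean projection.
>
> Output $x_{\bar K}$.

**Theorem 4.1 (Convex Smooth Objectives with Reissuing).** Under Assumptions 2.2 and 2.3, with $K\ge1$, Algorithm 3 meets the target within $O(N+MH)$ iterations. For every budget $r$, $T^\star=O(\frac MrN+MH)$.

For comparison with (1), we restate both theorems as rates.

**Corollary 4.2 (Rates).** Let $r=M$ and $T\ge CM\log(2M)$, for a large absolute constant $C$. The following errors are attainable up to constants.

| Noise | Convex: $\mathbb Ef(\hat x)-f^\star$ | Non-convex: $\mathbb E\lVert\nabla f(\hat x)\rVert^2$ |
|---|---|---|
| $\sigma_L\le L$ | $\frac{\sigma D}{\sqrt T}+\frac{LD^2M^2}{T^2}$ | $\frac{\sigma^2}{T}+\big(\frac{\sigma\sigma_L\Delta}{T}\big)^{2/3}+\frac{L\Delta M}{T}$ |
| $\sigma_L=\infty$ | $\frac{\sigma D}{\sqrt T}+\frac{LD^2M^2\log^2(2M)}{T^2}$ | $\frac{\sigma\sqrt{L\Delta}}{\sqrt T}+\frac{L\Delta M\log(2M)}{T}$ |

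## 5 Optimality

In our hard instances, progress requires a rare *informative* sample, and different samples are informative at different steps. The scheduler holds all jobs whose samples lie in a set that contains the informative ones. Whenever every worker is held, it halves this set. On average each halving releases $M/2$ uninformative answers, however the server has arranged its copies.

**Theorem 5.1 (Lower Bound).** There is an absolute constant $K_0$ such that, for $K\ge K_0$ and all $r\in[M]$,

$$
T^\star=\Omega\Big(\frac MrN+MH\Big)
$$

in both the convex and the non-convex case. Hence (2) holds for $K\ge K_0$.

**Remark 5.2 (The logarithm comes from data dependence).** With independent delays, a minibatch of size $b$ costs at most $b+M$ iterations, because the first $b$ fresh answers can be used. Algorithm 2, and Algorithm 3 with $J=0$ and $b_0=\bar B$, then need $O(N+MK)$ iterations. For $B=M$ and $\sigma_L=\infty$ this is $O(MK)$, whereas (2) gives $\Theta(MK\log(2M))$.

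**Remark 5.3 (How many copies are needed).** In the convex case, the statistical term with budget $r$ is $\sigma D\sqrt{M/(rT)}$. The instance showing this has linear sample losses. So under a variance bound alone, a leading term independent of $M$ requires $r=\Omega(M)$. The convex bound in (1) achieves such a term with $r=1$ because it assumes bounded gradients.

## 6 Conclusions and Future Work

We determined the iteration complexity of asynchronous optimization under data-dependent delays when pending samples can be reissued. Full replication restores the single-worker statistical cost. The remaining overhead per step is logarithmic in $\min\{B,\sigma_L^2/L^2\}$, and for smooth sample losses only a start-up cost remains. Our algorithms need shared access to samples, and our lower bounds use a worst-case scheduler in high dimension. Extensions to partially shared data and to unknown $\sigma_L$ remain open.

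## Appendix A: Technical Preliminaries

**Proof of Lemma 3.1.** Fix a round with $n$ tasks, and consider the task that is first answered when exactly $u$ tasks are open. When its last copy was issued, at least $u$ tasks were open and at most $M-1$ other jobs were pending. All its earlier copies were still pending, so there were at most $(M-1)/u$ of them. The round therefore issues at most

$$
\sum_{u=1}^n\Big(1+\frac{M-1}{u}\Big)\le n+M(1+\ln n)
$$

jobs. Each iteration that does not end the round issues one of these jobs, so the round ends. Now sum over the rounds, using $\sum_{m=1}^{\bar K-1}\nu(m)=\sum_{j\ge1}\lfloor(\bar K-1)/2^j\rfloor\le\bar K$. ∎

**Proof of Lemma 3.2.** Split the workers into $\rho=\lceil M/r\rceil$ nonempty groups of size at most $r$. Each group executes its own run of the method and starts a new run when it finishes. The $i$-th run to start uses the $i$-th of a fixed family of disjoint index sets, and its own random coins. Stop when $\rho$ runs have finished, and return one of their outputs uniformly at random.

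At most $2\rho$ runs are started, so at most $2\rho W\le4MW/r$ jobs are issued. Let $E_i\ge0$ be the error that run $i$ would have on completion. It does not depend on the scheduler. Whichever runs finish, their average error is at most $\frac1\rho\sum_{i=1}^{2\rho}E_i$. Taking expectations proves the claim. ∎

Halving the target error changes $N$ and $H$ by constant factors. Thus Lemma 3.2, with $W=O(N+rH)$, reduces the second claim of each of Theorems 3.3 and 4.1 to the first.

**Proof of Corollary 4.2.** The inequality $\ln t\le t$ gives $M\ln(2+B)\le M\ln(2M)+1+B/2$. Suppose $K\ge1$.

- If $\Gamma\le1$, then $B\le N$ gives $N+MH=O(N+MK+M\log(2M))$.
- If $\Gamma=\infty$, then $KB\le N\le2KB$ gives $N+MH=O(KB+MK\log(2M))$.

Solving for $\epsilon$ gives the table. If the resulting $K$ is below one, then in the non-convex case $x_0$ already satisfies $\|\nabla f(x_0)\|^2\le2L\Delta\le2\epsilon^2$. In the convex case, enlarge $L$ until $K=1$, which leaves $N$ unchanged. ∎

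## Appendix B: Non-Convex Analysis

For Algorithm 2, write $e_k=g_k-\nabla f(x_k)$ and $S=\sum_{k<\bar K}\mathbb E\|x_{k+1}-x_k\|^2$.

**Lemma B.1.** We have $\sum_{k<\bar K}\mathbb E\|e_k\|^2\le\bar K\sigma^2/\bar B+3L^2S$.

*Proof.* Call step $k$ a *reset* if $4^J$ divides $k$. At a reset, $\mathbb E\|e_k\|^2\le\sigma^2/\bar B$. Any other step has a *level* $j=\min\{\nu(k),J\}$. Its samples are fresh, so

$$
\mathbb E\|e_k\|^2\le\mathbb E\|e_{k-2^j}\|^2+\frac{\sigma_L^2}{b_j}\mathbb E\|x_k-x_{k-2^j}\|^2
\le\mathbb E\|e_{k-2^j}\|^2+\frac{L^2}{4^j}\sum_{i=k-2^j}^{k-1}\mathbb E\|x_{i+1}-x_i\|^2 .
$$

Unroll this from each $k$ back to the preceding reset. The recursion clears the lowest binary digits of $k$ until it reaches a multiple of $2^J$, and then moves in steps of $2^J$.

A step $k'$ of level $j<J$ is therefore visited only from $k\in[k',k'+2^j)$. A step of level $J$ is visited from at most $4^J$ values of $k$. Within one level, the intervals $[k'-2^j,k')$ are disjoint. Hence the total coefficient of $L^2S$ is at most $\sum_{j<J}2^{-j}+1\le3$. ∎

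**Proof of Theorem 3.3.** *Accuracy.* Use smoothness, $\eta=1/(3L)$ and the identity $2\langle\nabla f(x_k),g_k\rangle=\|\nabla f(x_k)\|^2+\|g_k\|^2-\|e_k\|^2$. They give

$$
\|\nabla f(x_k)\|^2\le6L\big(f(x_k)-f(x_{k+1})\big)+\|e_k\|^2-6L^2\|x_{k+1}-x_k\|^2 .
$$

By Lemma B.1, $\mathbb E\|\nabla f(\hat x)\|^2\le6L\Delta/\bar K+\sigma^2/\bar B\le\epsilon^2$.

*Cost.* If $\Gamma\ge B$, then $J=0$ and every round has $\bar B\le1+2B$ tasks.

If $\Gamma<B$, then $\sqrt{B/\Gamma}\le4^J\le4\sqrt{B/\Gamma}$. The total number of tasks is at most

$$
\Big(1+\frac{\bar K}{4^J}\Big)\bar B+\sum_{j\le J}\frac{\bar K}{2^j}(1+8^j\Gamma)=O\big(B+K+K\sqrt{B\Gamma}\big).
$$

A reset at $k\ge1$ has $\nu(k)\ge2J$ and at most $1+2\cdot16^J\Gamma$ tasks. Any other round has at most $1+8^{\nu(k)}\Gamma$ tasks.

In both cases there are $O(N+K)$ tasks, and $n_k\le2(1+\min\{B,\Gamma\})8^{\nu(k)}$ for $k\ge1$. Lemma 3.1 with $n_0=\bar B$ gives $O(N+MH)$ iterations. ∎

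## Appendix C: Convex Analysis

For Algorithm 3, write $\delta_k=w_k-w_{k-1}$, $e_k=g_k-\nabla f(y_k)$ and $S=\sum_k\mathbb E\|\delta_k\|^2$. Sums over $k$ run from $1$ to $\bar K$.

**Lemma C.1.** For every $j\ge0$, we have $\sum_kk^2\|y_k^j-y_k^{j+1}\|^2\le16^{j+1}\sum_k\|\delta_k\|^2$.

*Proof.* For $1\le i\le k$,

$$
x_{k|i}-x_{k|i-1}=\frac{A_k-A_{i-1}}{A_k}\,\delta_i,\qquad k\,\frac{A_k-A_{i-1}}{A_k}\le2(k-i+1).
$$

The vector $y_k^j-y_k^{j+1}$ is the sum of these differences over $i\in I_k=(m_{j+1}(k),m_j(k)]$. This interval has either $0$ or $2^j$ elements, and on it $k-i+1\le2^{j+1}$. By Cauchy–Schwarz,

$$
k^2\|y_k^j-y_k^{j+1}\|^2\le4^{j+2}\,2^j\sum_{i\in I_k}\|\delta_i\|^2 .
$$

If $i\in I_k$, then $m_j(k)=2^j\lceil i/2^j\rceil$. So each $i$ belongs to $I_k$ for at most $2^j$ values of $k$. Summing over $k$ proves the lemma. ∎

**Lemma C.2.** Let $\mathcal F_k$ be generated by the samples in $g_1,\dots,g_k$. Then $\mathbb E[e_k\mid\mathcal F_{k-1}]=0$, and

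$$
\sum_kk^2\,\mathbb E\|e_k\|^2\le\bar K^3\sigma^2/\bar B+L^2S .
$$

*Proof.* Stored answers are not used before their own step. Hence $w_0,\dots,w_{k-1}$ and all the points $y_k^j$ are $\mathcal F_{k-1}$-measurable, and the samples in $g_k$ are independent of $\mathcal F_{k-1}$.

Given $\mathcal F_{k-1}$, the terms of (3) are independent, and their means telescope to $\nabla f(y_k)$. Therefore

$$
\mathbb E\|e_k\|^2\le\frac{\sigma^2}{\bar B}+\sum_{j<J}\frac{\sigma_L^2}{b_j}\,\mathbb E\|y_k^j-y_k^{j+1}\|^2 .
$$

For $j<J$ we have $\sigma_L^2/b_j\le L^2/32^{j+1}$. Now apply Lemma C.1 and $\sum_{j\ge0}2^{-j-1}=1$. ∎

**Proof of Theorem 4.1.** *Accuracy.* We have $A_kx_k=A_{k-1}x_{k-1}+kw_k$ and $x_k-y_k=k\delta_k/A_k$, with $A_0=0$. Apply smoothness at $y_k$. Then use convexity to bound the linearization at $y_k$ by $f$, at the points $x_{k-1}$ and $x^\star$. This gives

$$
A_k\big(f(x_k)-f^\star\big)\le A_{k-1}\big(f(x_{k-1})-f^\star\big)+k\langle\nabla f(y_k),w_k-x^\star\rangle+L\|\delta_k\|^2 .
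$$

Write $\nabla f(y_k)=g_k-e_k$. The optimality condition of the projection gives

$$
k\langle g_k,w_k-x^\star\rangle\le\frac{\|w_{k-1}-x^\star\|^2-\|w_k-x^\star\|^2-\|\delta_k\|^2}{2\eta},
$$

and Young's inequality gives

$$
-k\langle e_k,w_k-x^\star\rangle\le-k\langle e_k,w_{k-1}-x^\star\rangle+\eta k^2\|e_k\|^2+\frac{\|\delta_k\|^2}{4\eta}.
$$

Sum over $k$, take expectations and use Lemma C.2:

$$
A_{\bar K}\big(\mathbb Ef(x_{\bar K})-f^\star\big)\le\frac{D^2}{2\eta}+\frac{\eta\bar K^3\sigma^2}{\bar B}+\Big(L+\eta L^2-\frac1{4\eta}\Big)S .
$$

The last coefficient is negative for $\eta=1/(5L)$. Since $4K\le\bar K\le5K$ and $\bar B\ge4B$,

$$
\mathbb Ef(x_{\bar K})-f^\star\le\frac{5LD^2}{\bar K^2}+\frac{2\bar K\sigma^2}{5L\bar B}\le\frac{5\epsilon}{16}+\frac\epsilon2<\epsilon .
$$

*Cost.* The batch sizes grow geometrically until they reach $\bar B$, so $\sum_{j\le J}b_j\le3\bar B$. The total number of tasks is at most $3\bar K\bar B=O(N+K)$. In particular, $\ln n_0=O(K+\log(2+B))$.

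Round $m\ge1$ contains only levels $j\le\nu(m)$, with at most $2^j$ terms of level $j$. Hence

$$
n_m\le\sum_{j\le\nu(m)}2^jb_j\le33\min\{\bar B,\lceil\Gamma\rceil\}\cdot64^{\nu(m)} .
$$

Lemma 3.1 gives $O(N+MH)$ iterations. ∎

## Appendix D: Lower-Bound Analysis

Fix a server with budget $r$ that outputs $\hat x$ after $T$ iterations. For the analysis, let it continue afterwards by querying the origin with fresh indices. We use random instances. A lower bound on the average error then holds for at least one fixed instance.

**The Scheduler.** Fix integers $n\ge1$ and $h\ge0$. A sample $z$ is an $n\times h$ array of independent fair bits. Let $\xi_j(z)=1$ if row $j$ consists of ones, and $\xi_j(z)=0$ otherwise. The $\xi_j$ are independent and have mean $2^{-h}$.

The scheduler passes through *stages* $(j,l)$, for $j\in[n]$ and $0\le l\le h$, in lexicographic order. The stages with first entry $j$ form *phase* $j$. The initial jobs have *label* $1$, and a job issued in an iteration of phase $j$ has label $j$.

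In stage $(j,l)$, a job is *held* if it has label $j$ and the first $l$ bits in row $j$ of its sample are ones. The scheduler repeatedly delivers the oldest job that is not held. The stage ends when all $M$ jobs are held, which happens almost surely. Let $\Lambda$ be the total number of iterations in the $n$ phases. After them, the scheduler is arbitrary.

Let $u_1,u_2,\dots$ be independent random *secrets*, independent of the samples and of the server's coins. Call the answers *layered* if both of the following hold for every job of label $j$:

- Its answer is a function of its query points, of $u_1,\dots,u_j$, and of $\xi_1,\dots,\xi_j$ for its sample.
- If $\xi_j=0$, its answer does not depend on $u_j$.

**Lemma D.1.** Suppose the answers are layered.

(a) The server's coins and the execution through phase $j$ are jointly independent of $(u_i)_{i\ge j}$.

(b) If $n\ge2$ or $h\ge1$, then $\Pr(\Lambda\ge T_0)\ge1/3$, where

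$$
T_0=\frac{nM}{49}\Big(1+h+\frac{2^h}r\Big).
$$

*Proof.* A job delivered by the end of stage $(j,l)$ either has a label below $j$, or has label $j$ and a zero among the first $l$ bits of row $j$. By induction on the iterations, the execution through stage $(j,l)$ is determined by:

- the server's coins and $u_1,\dots,u_{j-1}$;
- rows $1,\dots,j-1$ of all samples;
- the first $l$ bits of row $j$ of all samples.

This proves (a). For (b) we bound $\Lambda$ in three ways. We use the fact that a variable in $[0,c]$ with mean at least $c/2$ is at least $c/4$ with probability at least $1/3$.

*Old jobs.* For $j\ge2$, stage $(j,0)$ delivers $M$ jobs. So $\Lambda\ge(n-1)M$.

*Halving.* For $l\ge1$, let $Z_{j,l}$ count the jobs pending at the start of stage $(j,l)$ whose sample has bit $(j,l)$ equal to zero. All of them are delivered in that stage. The pending jobs were determined without these bits, so $\mathbb EZ_{j,l}=M/2$, even if some jobs share a sample. Hence $\Lambda\ge\sum Z_{j,l}\ge nhM/4$ with probability at least $1/3$.

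*Distinct samples.* Let $V_j$ count the distinct indices used by jobs of label $j$. When phase $j$ ends, all $M$ pending jobs have label $j$ and $\xi_j=1$. So at least $M/r$ of these indices have $\xi_j=1$.

Row $j$ of a sample cannot affect the execution through phase $j$ before that sample is first used with label $j$. Thus, for each $a$, the probability that an $a$-th distinct index exists and has $\xi_j=1$ is at most $2^{-h}$. With $v=2^hM/(2r)$, Markov's inequality gives $\Pr(V_j\le v)\le1/2$. Consequently $\Lambda+M\ge\sum_j\min\{V_j,v\}\ge nv/4$ with probability at least $1/3$.

Let $\theta=\max\{(n-1)M,\ nhM/4,\ nv/4-M\}$. The bound that attains this maximum gives $\Pr(\Lambda\ge\theta)\ge1/3$. The hypothesis of (b) gives $\theta\ge M/4$, so $5\theta\ge\theta+M\ge\max\{nM,nv/4\}$. Therefore

$$
nM\big(1+h+2^h/r\big)\le5\theta+4\theta+40\theta=49\theta. \qquad∎
$$

**A Chain with Independent Noise in Each Link.** Let $\phi:\mathbb R^2\to\mathbb R$ have a bounded Lipschitz gradient and vanish on $[-2,2]^2$. Fix a constant $y_0$. For $y\in\mathbb R^{2n}$ and $j\in[n]$, define

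$$
F(y)=\sum_{i=1}^{2n}\phi(y_{i-1},y_i),\qquad Q_j(y)=\sum_{i\ge j}(|y_i|-1)_+^2,
$$

$$
\psi_j(y)=(1-Q_j(y))_+^2\,\big[\phi(y_{j-1},y_j)-\phi(y_{j-1},0)\big],
$$

$$
F(y;z)=F(y)+\sum_{j=1}^n\big(2^h\xi_j(z)-1\big)\psi_j(y).
$$

Then $\mathbb EF(y;z)=F(y)$. Let $y^{\le j}$ denote $y$ with the coordinates after $j$ set to zero.

**Lemma D.2.** The following hold, with constants depending only on $\phi$.

(a) The gradient $\nabla F$ is Lipschitz and has bounded entries. Each $\nabla\psi_j$ is Lipschitz and has bounded norm.

(b) At each $y$, at most one $\nabla\psi_j(y)$ is nonzero.

(c) On the open set where $|y_i|<1$ for all $i\ge j$, we have $F(y;z)=F(y^{\le j};z)$. If also $\xi_j(z)=0$, then $F(y;z)=F(y^{\le j-1};z)$ there.

*Proof.* (a) Each coordinate occurs in at most two links, which gives the claim for $F$. The function $Q_j$ is the squared distance to a convex set. It is convex, and its gradient is $2$-Lipschitz with norm $2\sqrt{Q_j}$. On the convex set $\{Q_j\le1\}$ we have $|y_j|\le2$, so both factors of $\psi_j$ are bounded and have bounded Lipschitz gradients. On the boundary of this set and outside it, $\nabla\psi_j=0$.

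(b) If $\nabla\psi_j(y)\ne0$, then $Q_j(y)<1$, so $|y_i|<2$ for all $i\ge j$. Every $\psi_i$ with $i>j$ then vanishes near $y$.

(c) For $i>j$, link $i$ and $\psi_i$ vanish at $y$ and at both truncations. Coordinates from $j$ onward contribute nothing to any $Q_i$. This proves the first identity. If $\xi_j=0$, then link $j$ and its noise term add up to $\phi(y_{j-1},0)$, because $Q_j(y)=0$. This proves the second. ∎

**Hiding the Chain.** Write $x=(x^1,\dots,x^{2n})$ with blocks in $\mathbb R^d$. Let the secrets $u_j$ be uniform unit vectors in $\mathbb R^d$. We use two instances $\tilde F(x;z)$, and write $\tilde F(x)$ for their means.

*Convex instance.* Let $\phi(s,t)=\varphi(s-t)$, where

$$
\varphi(t)=\int_{-\infty}^t\min\{1,(\tau-4)_+\}\,d\tau .
$$

Set $y_0=8n$, $y_j(x)=\langle u_j,x^j\rangle$ and $\tilde F(x;z)=F(y(x);z)$. The domain is the ball of radius $12n^{3/2}$.

The mean $\tilde F$ is convex and nonnegative. It vanishes at the feasible point $x^j=(8n-4j)u_j$. Jensen's inequality on the first $n$ links gives

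$$
|y_n(x)|<1\ \Longrightarrow\ \tilde F(x)-\min\tilde F\ge n\varphi(7)\ge2n .
\tag{4}
$$

*Non-convex instance.* Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,2]$ and $1$ on $[3,\infty)$. Let $\Phi=\pi/2+\arctan$, $y_0=3$ and $\lambda=1/160$. Set

$$
\phi(s,t)=\Psi(-s)\Phi(-t)-\Psi(s)\Phi(t),\qquad y_j(x)=\frac{\langle u_j,x^j\rangle}{\sqrt{1+\|x^j\|^2/256}},
$$

and $\tilde F(x;z)=F(y(x);z)+\frac\lambda2\|x\|^2$. Since $|\phi|\le\pi$, we have $\tilde F(0)-\inf\tilde F\le4\pi n$. We claim that

$$
|y_n(x)|<1\ \Longrightarrow\ \|\nabla\tilde F(x)\|\ge3\lambda .
\tag{5}
$$

Take the first $j$ with $|y_j|<3$. Both partial derivatives of $\phi$ are nonpositive and $|y_{j-1}|\ge3$, so $\kappa:=-\partial_jF(y)\ge\Phi'(y_j)\ge1/10$. Put $\omega=\sqrt{1+\|x^j\|^2/256}$. Block $j$ of $\nabla\tilde F$ is $\gamma=\lambda x^j-\kappa\nabla y_j$. Differentiating $y_j$ in its own block gives

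$$
\|\nabla y_j\|\le\frac1\omega,\qquad\langle\nabla y_j,u_j\rangle=\frac{1-y_j^2/256}{\omega}\ge\frac3{4\omega}.
$$

- If $\kappa\ge8\lambda\omega^2$, then $-\langle\gamma,u_j\rangle\ge6\lambda\omega-3\lambda\omega\ge3\lambda$.
- Otherwise $\omega^2>2$, so $\|x^j\|\ge11\omega$ and $\|\gamma\|\ge11\lambda\omega-8\lambda\omega\ge3\lambda$.

This proves (5).

*Regularity.* In both instances, each $y_j$ depends on one block and has bounded first and second derivatives. So the bounds of Lemma D.2 survive composition with $y(x)$. The coefficients $2^h\xi_j-1$ are independent and centered, with variance $2^h-1$. By Lemma D.2(b), at most two of the $\psi_j$ contribute to the noise at any pair of points.

Hence there is an absolute $C\ge1$ such that $\tilde F$ is $C$-smooth and Assumption 2.3 holds with both squared constants at most $C(2^h-1)$.

**Lemma D.3.** Let $n\ge2$ and $T\le T_0$. For either instance, if $d$ is large enough in terms of $n$, $M$ and $T$, then $\Pr(|y_n(\hat x)|<1)\ge1/4$.

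*Proof.* Consider a modified execution. A job of label $j$ is answered with $y(x)$ replaced by $y(x)^{\le j}$ if $\xi_j=1$, and by $y(x)^{\le j-1}$ if $\xi_j=0$. These answers are layered, because $\psi_i(y^{\le j})=0$ for $i>j$. By Lemma D.1(b), $\Lambda\ge T$ with probability at least $1/3$.

Call this execution *bad* if either of the following occurs:

- Among the first $M+T$ jobs, one with label $j$ has a query point with $|y_i|\ge1$ for some $i\ge j$.
- We have $\Lambda\ge T$ and $|y_n(\hat x)|\ge1$.

Each such $y_i$ is the inner product of $u_i$ with a vector of norm at most $R=16n^{3/2}$. By Lemma D.1(a), this vector is independent of $u_i$, jointly with the event that the job has label $j$, or that $\Lambda\ge T$. Chebyshev's inequality and a union bound give

$$
\Pr(\text{bad})\le2n(2M+2T+1)R^2/d,
$$

which is at most $1/12$ for large $d$.

If $\Lambda\ge T$ and the execution is not bad, Lemma D.2(c) shows that its first $T$ answers are the true ones. The true execution then has the same output. This event has probability at least $1/3-1/12=1/4$. ∎

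**Proof of Theorem 5.1.** Rescale to $f(x;z)=\ell\alpha^2\tilde F(x/\alpha;z)$, with $\ell\le L/C$ and $\alpha>0$. Let $h\ge0$ be the largest integer with

$$
2^h-1\le\chi:=\frac1C\min\Big\{\frac{\sigma^2}{\ell^2\alpha^2},\ \frac{\sigma_L^2}{\ell^2}\Big\}.
$$

Then $f$ is $L$-smooth, Assumption 2.3 holds, and

$$
T_0=\Omega\big(nM\log(2+\chi)+nM\chi/r\big).
\tag{6}
$$

*Step 1: the convex chain.* Take $\ell=L/C$, $n=\lfloor cK\rfloor$ and $\alpha=D/(24n^{3/2})$, so the domain has diameter $D$. For $T\le T_0$, Lemma D.3 and (4) give expected error at least

$$
\frac{n\ell\alpha^2}{2}=\frac{LD^2}{1152\,Cn^2}.
$$

This exceeds $\epsilon$ for a small absolute $c$, and $K\ge K_0$ ensures $n\ge2$. Since $B=\sigma^2K^3/(L^2D^2)$, we have $\chi=\Theta(\min\{B,\Gamma\})$. Thus

$$
T^\star=\Omega\big(MK\log(2+\min\{B,\Gamma\})\big).
\tag{7}
$$

*Step 2: the non-convex chain.* Take $x_0=0$, $\alpha=\epsilon/(\lambda\ell)$ and $n=\lfloor\lambda^2\ell\Delta/(4\pi\epsilon^2)\rfloor$. The initial gap is at most $\Delta$. If $n\ge2$ and $T\le T_0$, then Lemma D.3 and (5) give $\mathbb E\|\nabla f(\hat x)\|^2\ge9\epsilon^2/4$.

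The choice $\ell=L/C$ proves (7) in this case too.

The choice $\ell=(L/C)\min\{1,\sqrt{\Gamma/B}\}$ gives $\chi=\Theta(B)$. If this choice has $n\ge2$, then (6) yields

$$
T^\star=\Omega\Big(\frac MrK\min\{B,\sqrt{B\Gamma}\}\Big).
\tag{8}
$$

If it has $n<2$, then $K\min\{B,\sqrt{B\Gamma}\}=O(B)$, and (8) follows from Step 3.

*Step 3: one hidden sign.* Let $n=1$, and let $u_1=\pm1$ be a uniform sign. Consider the one-dimensional instances:

- Convex: $f(x;z)=2^h\xi_1(z)\mu u_1x$ on $[-D/2,D/2]$, with $\mu=8\epsilon/D$.
- Non-convex: $f(x;z)=\frac L2x^2+2^h\xi_1(z)\mu u_1x$, with $\mu=2\epsilon$ and $x_0=0$. The initial gap is $2\epsilon^2/L\le\Delta$.

Take the largest $h$ with $2^h-1\le\chi':=\sigma^2/\mu^2$. The noise does not depend on $x$, so Assumption 2.3 holds for every $\sigma_L$. The answers are layered.

By Lemma D.1(a), the event $\Lambda\ge T$ and the output on that event are independent of $u_1$. For any fixed output, the error averaged over $u_1$ is at least $4\epsilon$ in the convex case and $4\epsilon^2$ in the non-convex case. If $\chi'\ge1$, then $h\ge1$, and Lemma D.1(b) shows that the target is missed whenever $T\le T_0$. So

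$$
T^\star=\Omega\Big(M\log(2+\chi')+\frac Mr\chi'\Big).
\tag{9}
$$

If $\chi'<1$, then (9) follows from (7).

In the convex case $\chi'=N/64\ge B/64$, so (7) and (9) give the theorem. In the non-convex case $\chi'=B/4$, and (7), (8) and (9) give it. ∎
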